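# Capacitated Vehicle Routing with Several Kinds of Objects

Claude

*Autonomous unpublished manuscript*

## Abstract

A vehicle that holds $k$ objects must move $n$ objects (pegs) to $n$ target locations (slots) in a symmetric metric. The pegs come in $d$ kinds, and each slot accepts any peg of the kind it asks for. For $d=1$ this is the $k$-delivery TSP, which has constant-factor approximations. For $d=n$ it is the Dial-a-Ride problem.

When pegs may be left at intermediate locations (preemptive tours), we give a deterministic polynomial-time $O(\log d/\log\log d)$-approximation. The ratio depends on neither $n$ nor $k$. Earlier methods give $O(\min\{d,\log n\})$. Up to a constant factor, our ratio is the best possible against the spanning tree and matching lower bounds.

When pegs may not be left on the way (non-preemptive tours), we find a tour within a factor $O(\sqrt d\,\log n)$ of the optimal preemptive tour. A known example shows that the factor $\sqrt d$ is necessary in this comparison.

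**Keywords:** Vehicle routing, Pickup and delivery, Approximation algorithms, Light spanners.

**AMS Classification:** 90B06, 90C27, 68W25, 05C85.

## 1. Introduction

Distribution systems usually move many items drawn from a much shorter list of products. A store that orders a product does not care which warehouse supplies it. Approximation algorithms for capacitated routing have mostly treated two extremes: either all items are alike, or each has its own destination. We study the range between them and show that, when items can be transferred along the way, the guarantee need only depend on the number of products.

**$k$-Delivery TSP with $d$ kinds:** We are given $n$ pegs and $n$ slots, located at the points $V$ of a finite symmetric metric $c$. Each has one of $d$ kinds, and every kind has equally many pegs and slots. A vehicle carrying at most $k$ pegs, of any mixture of kinds, must pick up every peg and fill every slot with a peg of the right kind. We seek a shortest closed tour that does so.

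Anily and Hassin [2] introduced kinds, for a vehicle of unit capacity, in the swapping problem. Hernández-Pérez and Salazar-González [17] studied exact methods for a capacitated version.

For $d=1$, Chalasani, Motwani and Rao [5] obtained the ratio 9.5, and Anily and Bramel [1] obtained $7-3/k$. Charikar, Khuller and Raghavachari [7], whose paper is our starting point, obtained 5 for even $k$ and $31/6$ for odd $k$. He and Zhang [16] recently reached 3.25.

Running one of these algorithms once per kind gives the ratio $O(d)$. Alternatively, one can fix a minimum-weight matching of pegs to slots and treat all pegs as distinct. If drops are allowed, the algorithm of Charikar and Raghavachari [8], with the tree embedding of [11], then gives $O(\log n)$. We know of no better earlier bound for $d$ kinds.

**Our Results:**

- With drops allowed, we give a deterministic $O(\log d/\log\log d)$-approximation for every symmetric metric and every capacity. For bounded $d$, this expression is to be read as $O(1)$.
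- The ratio is measured against the spanning tree and matching bounds. The optimum itself can exceed these bounds by a factor $\Omega(\log d/\log\log d)$.
- For any $d$ matching problems on one metric, we construct a single network that preserves each optimal cost within a factor $O(\log 2d)$. Its weight is within a constant factor of a minimum spanning tree.
- With drops forbidden, we find a tour within $O(\sqrt d\,\log 2n)$ of the best tour that may use drops.

**Significance of our work:** The best dependence on $d$ alone falls from linear to sublogarithmic. It cannot be made constant under a standard assumption. Gørtz [12] showed that preemptive Dial-a-Ride, the case $d=n$, is hard to approximate within $\log^{1/4-\epsilon}n$ unless $\mathrm{NP}\subseteq\mathrm{ZPTIME}(n^{\mathrm{polylog}\,n})$.

A bound in terms of $d$ requires both sharing the vehicle among kinds and changing the matching of pegs to slots. Each of the two earlier methods does only one of these. Our algorithm chooses between them by looking at how fast the metric grows. Where growth is slow, a light network carries the given matching. Where growth is fast, the pegs are close to a forest so light that every kind can afford a separate tour of it.

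**Note:** Our tours can start at any prescribed point of $V$, and they drop pegs only at points of $V$. We have not tried to reduce the constants, and we do not improve the known ratio for $d=1$.

**Preemptive Tours:** A tour is *preemptive* if it may unload a peg and collect it later, and *non-preemptive* otherwise. Charikar, Khuller and Raghavachari [7] asked how large the ratio between the two optima can be. For one kind they proved an upper bound of 4, since lowered to 2 [16]. For $d$ kinds, Section 4 places the worst case between $\Omega(\sqrt d)$ and $O(\sqrt d\log 2n)$. Whether the factor $\log 2n$ can be removed is left open.

**Related Work:** Non-preemptive Dial-a-Ride was studied in [8, 15] and recently by Zhao and Xiao [19, 20]. Their bounds are in terms of the capacity or the number of locations, and are better than ours when $d$ is close to the number of locations. Gørtz, Nagarajan and Ravi [13] used spanners and sparse covers for preemptive routing with several vehicles.

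We borrow four tools: routing on trees [8], grouping and matching identical pegs [5], ball growing [3], and the Steinitz lemma [14]. Section 3 pays for new edges by shrinking a spanning tree from one scale to the next. That idea comes from work on light spanners [4, 9, 18]. A light spanner alone does not suffice here, because a vehicle must use its edges in a suitable order. We need paths made of a constant number of tree paths. Light tree covers provide such paths in doubling metrics [6]; our construction applies to every metric.

**Outline of the paper:** Section 2 gives the preemptive algorithm and its analysis, assuming a lemma about spanning trees. Section 3 proves that lemma. Section 4 treats non-preemptive tours.

**Notation:** $C'_k$ and $C_k$ are the optimal preemptive and non-preemptive lengths. $T$ is the weight of a minimum spanning tree of $V$, where $|V|\ge2$. $A_i$ is the minimum weight of a perfect matching between the pegs and slots of kind $i$, and $A=\sum_i A_i$. We fix such matchings and call their edges *pairs*. For a tree $H$, its weight is $c(H)$ and its path metric is $c_H$.

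Every tour visits all of $V$, and the pegs together travel at least $A$. Hence

$$C_k\ \ge\ C'_k\ \ge\ \max\{T,\ A/k\}. \tag{1}$$

## 2. An approximation algorithm for $d$ kinds

This section proves three theorems. All hidden constants are absolute.

**Theorem 2.1:** *For every integer $g\ge2$, a deterministic polynomial-time algorithm finds a preemptive tour of length*

$$O\big(gT+(1+\log_g d)\,A/k\big).$$

*In particular, the preemptive problem has an $O(\log d/\log\log d)$-approximation.*

**Theorem 2.2:** *For infinitely many $d$, there is an instance with $d$ kinds and*

$$C'_k=\Omega(\log d/\log\log d)\cdot(T+A/k).$$

**Theorem 2.3:** *One can find in polynomial time a graph on $V$, with edge lengths given by $c$ and total weight $O(T)$, such that every kind $i$ has a perfect matching of cost $O(\log 2d)\,A_i$ in its shortest-path metric.*

### 2.1. Overview of the algorithm

Pairs of roughly equal length can be handled together. However, the number of length scales is not bounded in terms of $d$, so we cannot spend $T$ on each. We first build one tree that serves all scales.

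Let $\lambda_0$ be the smallest distance between distinct points, and put $\lambda_j=45^j\lambda_0$. Let $J$ be the first index for which $\lambda_J$ is at least the diameter of $V$. Note that $J$ is polynomial in the input size.

**Lemma 2.4:** *One can find in polynomial time a spanning tree $H$ of $V$ and sets $Z_0,\dots,Z_J\subseteq V$ such that:*

1. *$c(H)\le 2T$ and $\sum_j\lambda_j|Z_j|=O(T)$.*
2. *If $c(x,y)\le\lambda_j$, then either $c_H(x,y)\le45\lambda_j$, or each of $x,y$ is within $H$-distance $45\lambda_j$ of $Z_j$.*

The points of $Z_j$ are the *stations* of level $j$. A pair that $H$ does not serve well can be moved along $H$ to stations. By the first property, we may then spend $O(\lambda_j)$ per station at every level simultaneously.

Within a level we grow balls of stations. A ball that stops growing quickly becomes a cluster, and its pairs are routed through a shallow tree. If all balls keep growing, we can select a few *hubs*, close to all remaining stations, and join them by a forest of total weight $O(T/d)$. On that forest we treat each kind separately and let its pegs trade destinations.

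The ball growing is summarized in the next lemma. Depths count edges.

**Lemma 2.5:** *Let $G$ be an unweighted graph with $N$ vertices, and let $g\ge2$ and $s\ge1$ be integers. One can find in polynomial time two families of rooted subtrees of $G$:*

- *cluster trees, of depth at most $s$, whose sizes sum to at most $gN$;*
- *at most $N/g^s$ vertex-disjoint hub trees, of depth at most $2s$.*

*For any two equal or adjacent vertices, either some cluster tree contains both, or each lies in a hub tree.*

The roots of the hub trees are the hubs.

### 2.2. The algorithm

Put $s=\max\{1,\lceil2\log_g d\rceil\}$.

1. Compute the pairs, the tree $H$ and the stations.
2. For each $j$, let $G_j$ join two stations of $Z_j$ whenever their distance is at most $91\lambda_j$. Apply Lemma 2.5 to $G_j$.
3. Join two hubs of level $j$ if an edge of $G_j$ connects their hub trees. Let $\Phi_j$ be a spanning forest of this graph on the hubs. Let $\Phi$ be a spanning forest of $\bigcup_j\Phi_j$.
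4. Classify each pair $(x,y)$, where $x$ is the location of the peg and $y$ that of the slot. Its *level* is the least $j$ with $c(x,y)\le\lambda_j$.
   - If $c_H(x,y)\le45\lambda_j$, the pair is *direct*.
   - Otherwise choose $x',y'\in Z_j$ within $H$-distance $45\lambda_j$ of $x,y$, respectively. Then $c(x',y')\le91\lambda_j$. If a cluster tree of level $j$ contains both, the pair is *local*.
   - Otherwise the pair is *remote*. Both $x'$ and $y'$ lie in hub trees of level $j$. Their hubs $x''$ and $y''$ belong to the same tree of $\Phi$.
5. Move the pegs in five rounds.
   - (a) Along $H$, deliver the direct pegs, and move every other peg from $x$ to $x'$.
   - (b) Move local pegs from $x'$ to $y'$ along cluster trees. Move remote pegs from $x'$ to $x''$ along hub trees.
   - (c) For each tree of $\Phi$ and each kind, redistribute the remote pegs so that every remote pair has a peg of its kind at $y''$. Use Lemma 2.8 below.
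   - (d) Move these pegs from $y''$ to $y'$ along hub trees.
   - (e) Along $H$, move the local and remote pegs from $y'$ to $y$.

Only round (c) changes the matching.

### 2.3. Analysis

#### 2.3.1. Moving pegs on trees

The following is the usual preemptive algorithm for trees [8]. The trees in the statement may overlap.

**Lemma 2.6:** *Consider a family of trees on points of $V$, with total weight $B$. Suppose each of a set of pegs must move along a path in one tree, and these paths have total length $Q$. A closed tour of length at most $2T+8B+2Q/k$ performs all the moves.*

**Proof:** Root each tree. Walk around a minimum spanning tree of $V$, and process each tree of the family when its root is first reached.

To process a tree, make two depth-first traversals. In the first, on finishing the subtree below an edge $e$, shuttle across $e$ all pegs that must cross it upward. By induction they are waiting at its lower end. After this traversal, every peg is at the highest vertex of its path. In the second traversal, before descending $e$, shuttle across it all pegs that must cross it downward.

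The traversals cost $4B$ in total. Shuttling $f$ pegs across $e$ costs at most $2c(e)\lceil f/k\rceil\le2c(e)+2c(e)f/k$. Summing over edges and both directions gives at most $4B+2Q/k$. □

#### 2.3.2. Bounding the forest $\Phi$

**Proof of Lemma 2.5:** Write $B(v,r)$ for the ball of radius $r$ in the current graph. Suppose some vertex $v$ and some $r\in\{0,\dots,s-1\}$ satisfy

$$|B(v,r+1)|\le g\,|B(v,r)|.$$

Output a breadth-first tree of $B(v,r+1)$ as a cluster tree, and delete $B(v,r)$. Repeat for as long as possible.

The deleted sets are disjoint, so the sizes of the cluster trees sum to at most $gN$. When the first of two equal or adjacent vertices is deleted, both belong to the tree just output.

In the graph that remains, every ball of radius $s$ has more than $g^s$ vertices. Choose a maximal set of vertices at pairwise distances greater than $2s$ in this graph. Their balls of radius $s$ are disjoint, so there are at most $N/g^s$ of them. By maximality, a breadth-first forest grown from them covers the remaining graph and has depth at most $2s$. Its trees are the hub trees. □

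**Lemma 2.7:** *The cluster trees and hub trees of all levels have total weight $O(gT)$. Moreover, $c(\Phi)=O(T/d)$.*

**Proof:** At level $j$ the trees have at most $(g+1)|Z_j|$ edges, each of length at most $91\lambda_j$. The first claim follows from Lemma 2.4.

The forest $\Phi_j$ has at most $|Z_j|/g^s$ edges. The ends of each are joined by at most $4s+1$ edges of $G_j$, so its length is at most $455s\lambda_j$. The choice of $s$ gives

$$g^s\ \ge\ g^{s/2}\,2^{s/2}\ \ge\ ds/2.$$

Thus $c(\Phi_j)\le910\lambda_j|Z_j|/d$. Sum over $j$ and apply Lemma 2.4. □

#### 2.3.3. Bounding the redistribution

For one kind we use the grouping method of Chalasani, Motwani and Rao [5]; see also [7, Section 4].

**Lemma 2.8:** *Let $R$ be a tree, and consider pairs of a single kind with ends in $R$ and total length $L$ in the metric $c$. Starting at any vertex of $R$, a closed tour of length at most $16c(R)+2L/k$ fills all their slots with their pegs.*

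**Proof:** Let $P$ be the closed depth-first walk around $R$, of length $2c(R)$. Set aside fewer than $k$ pairs, so that the number remaining is divisible by $k$. Two laps of $P$ serve the pairs set aside.

Order the remaining pegs by the first visit of $P$ to their locations, and cut this list into groups of $k$. Do the same for the slots. The *span* of a group is the length of $P$ from its first member to its last. The spans of the peg groups sum to at most $2c(R)$, as do those of the slot groups.

The pairs form a $k$-regular bipartite multigraph on the groups. It decomposes into $k$ perfect matchings, one of which has weight at most $L/k$.

Make one more lap of $P$, collecting pegs. Whenever a group is complete, go to its matched slot group, fill it in order, and return. If the spans are $a$ and $b$ and the matching edge has length $w$, this detour costs at most $2a+3b+2w$. The three laps cost $6c(R)$, and the detours cost at most $10c(R)+2L/k$. □

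#### 2.3.4. Proofs of Theorems 2.1, 2.2 and 2.3

**Proof of Theorem 2.1:** A pair of length zero is direct and needs no movement. Every other pair $(x,y)$ of level $j$ satisfies $\lambda_j\le45c(x,y)$. Its paths in rounds (a), (b), (d) and (e) have total length at most

$$90\lambda_j+4s\cdot91\lambda_j=O(s)\,c(x,y). \tag{2}$$

By Lemmas 2.4, 2.6 and 2.7, these four rounds cost $O(gT+sA/k)$.

Let $L_i$ be the sum of $c(x'',y'')$ over the remote pairs of kind $i$. Each term is at most $455s\lambda_j$, where $j$ is the level of the pair. Hence

$$L_i=O(s)\,A_i. \tag{3}$$

In round (c), walk around a minimum spanning tree. On first meeting a tree of $\Phi$, apply Lemma 2.8 to it once for each kind. This costs at most

$$2T+16d\,c(\Phi)+\frac2k\sum_iL_i=O(T+sA/k).$$

The total is $O(gT+sA/k)$, as claimed. For the approximation ratio, take $g=\max\{2,\lceil\sqrt{\log_2 d}\,\rceil\}$ and use (1). □

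**Proof of Theorem 2.2:** We use the standard example of large girth; compare [13]. By a theorem of Erdős and Sachs [10], for each $\Delta\ge3$ there is a connected $\Delta$-regular graph of girth at least $\Delta+1$ with $N\le\Delta^{O(\Delta)}$ vertices. Take its shortest-path metric.

Give each edge its own kind, with a peg at one end and a slot at the other, and set $k=\Delta$. Then $d=\Delta N/2$, so $\Delta=\Omega(\log d/\log\log d)$. Also $T+A/k<3N/2$.

View a tour of length $\ell$ as a walk in the graph. If it uses at least half the edges, then $\ell\ge\Delta N/4$. Otherwise at least $\Delta N/4$ pegs avoid their own edges. Each of them travels at least $\Delta$, so $k\ell\ge\Delta^2N/4$. In both cases

$$\ell\ \ge\ \Delta N/4\ \ge\ (\Delta/6)(T+A/k).\qquad\square$$

**Proof of Theorem 2.3:** Run Steps 1–4 with $g=2$. Include $H$, $\Phi$, and all cluster and hub trees in the graph. Their weight is $O(T)$. By (2) and (3), it remains to redistribute the remote pegs of kind $i$ with total travel $O(L_i)$, using new edges of weight at most $T/d$.

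If $L_i\le T/d$, add all the edges $x''y''$ of this kind.

Otherwise put $u=\lceil dL_i/T\rceil\le2dL_i/T$. In each tree $R$ of $\Phi$, form and match groups as in Lemma 2.8, with $u$ in place of $k$. Add the matching edges. Over all trees they weigh at most $L_i/u\le T/d$.

A grouped peg reaches a slot of its matched group within distance $a+w+b$. Each of the fewer than $u$ pegs set aside travels at most $c(R)$. The total travel is therefore at most $L_i+5u\,c(\Phi)$, which is $O(L_i)$ by Lemma 2.7. □

## 3. Constructing the tree and the stations

We now prove Lemma 2.4. We maintain a spanning tree $H$ and a nonempty subtree $S$ of $H$, called the *skeleton*. Initially both are a minimum spanning tree. The weight of $S$ never increases, and its decrease pays for the new edges and most of the stations. Write $\pi(x)$ for the vertex of $S$ nearest to $x$ in $H$.

The levels $j=0,\dots,J$ are processed in order. At the start of level $j$, every vertex will be within $H$-distance $\lambda_j$ of $S$. This holds for $j=0$.

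### 3.1. Processing one level

Write $\lambda=\lambda_j$. At the start of the level no vertex is marked.

**Trimming.** Root $S$ anywhere. Keep in $S$:

- the root;
- every vertex with a descendant in $S$ at tree distance at least $\lambda$;
- every vertex whose parent edge has length at least $\lambda$.

Remove the other vertices from $S$, leaving $H$ unchanged. The kept set is closed under taking parents, so it is a subtree. Then *mark* every vertex whose degree in the new skeleton is not 2.

A removed vertex is within distance $\lambda$ of its highest removed ancestor, whose parent edge is shorter than $\lambda$. So every vertex of $V$ is now within $H$-distance $3\lambda$ of $S$.

**Shortcutting with radius $\rho$.** Suppose there are $u,z\in S$ such that $c(u,z)\le\rho/2$, while $u$ is at $H$-distance more than $\rho$ from $z$ and from every marked vertex. Let $u=v_0,v_1,\dots$ be the path in $S$ from $u$ to $z$. Let $v_t$ be its last vertex with $c_H(u,v_t)\le\rho$. A *shortcut* does the following.

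1. Delete the edge $v_tv_{t+1}$ from $H$ and $S$, and add $uz$ to both.
2. Remove $v_1,\dots,v_t$ from $S$. They stay in $H$, hanging from $u$.
3. Mark $u$, $z$ and $v_{t+1}$.

A *pass* repeats this until no such $u,z$ exist. Each shortcut marks a new vertex, so a pass makes at most $|V|$ shortcuts.

**The level** consists of trimming, then a pass with $\rho=14\lambda$, then a pass with $\rho=42\lambda$.

**Lemma 3.1:** *Throughout the two passes:*

1. *$H$ is a spanning tree and $S$ is a subtree of it. Marked vertices stay in $S$, and unmarked vertices of $S$ have degree 2 in $S$.*
2. *If $\pi(x)$ is unmarked, then $c_H(x,\pi(x))\le3\lambda$. If it is marked, this distance is at most $17\lambda$ in the first pass and at most $45\lambda$ in the second.*
3. *Each shortcut lowers $c(S)$ by at least $7\lambda$, and by at least the length of the added edge.*

**Proof:** The first two statements hold after trimming. Consider a shortcut.

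The deleted edge lies on the path from $u$ to $z$, so $H$ remains a spanning tree. The vertices $v_0,\dots,v_t$ were unmarked and hence had degree 2 in $S$. Removing the edges and interior vertices of the path from $v_0$ to $v_{t+1}$ therefore leaves two components of $S$, which $uz$ joins. Among the remaining vertices, the degree in $S$ can change only at those just marked. This proves the first statement.

The vertex $\pi(x)$ changes only if it was one of $v_1,\dots,v_t$. In that case $x$ was within $3\lambda$ of it. Now $\pi(x)=u$, which is marked, and the distance is at most $3\lambda+\rho$. For every other $x$, the path to $S$ is unchanged. This proves the second statement.

Finally, $S$ loses a path longer than $\rho$ and gains an edge of length at most $\rho/2$. The decrease exceeds $\rho/2$, which proves the third statement. □

At the end of the level every vertex is within $45\lambda_j=\lambda_{j+1}$ of $S$, as the next level requires.

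**Lemma 3.2:** *Let $c(x,y)\le\lambda$. At the end of at least one of the two passes, $H$ contains a path of length at most $45\lambda$ from $x$ to either $y$ or a marked vertex.*

**Proof:** Let $u=\pi(x)$ and $z=\pi(y)$ at the end of the first pass.

If $u$ is marked, or is within $H$-distance $14\lambda$ of a marked vertex, then $x$ is within $17\lambda$ of a marked vertex. Assume otherwise. Then $c_H(x,u)\le3\lambda$.

*Case 1: $z$ is unmarked.* Then $c(u,z)\le3\lambda+\lambda+3\lambda=7\lambda$. Since the first pass has ended, $c_H(u,z)\le14\lambda$. Hence $c_H(x,y)\le20\lambda$.

*Case 2: $z$ is marked.* Then $c(u,z)\le3\lambda+\lambda+17\lambda=21\lambda$, and $z$ stays in $S$ during the second pass.

If that pass removes $u$ from $S$, then $\pi(x)$ becomes a marked vertex, and Lemma 3.1 gives the required path. If $u$ stays in $S$, then at the end of the pass it is within $H$-distance $42\lambda$ of a marked vertex. Otherwise $u,z$ would allow another shortcut. Thus $x$ is within $45\lambda$ of that vertex. □

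### 3.2. Proof of Lemma 2.4

Let $H$ now denote the tree after the last level. Let $Z_j$ consist of

- the vertices marked at level $j$, and
- both ends of every edge deleted from the spanning tree at level $j$ or later.

**Distances.** Let $c(x,y)\le\lambda_j$, and take the path from $x$ given by Lemma 3.2. If none of its edges is deleted afterwards, it lies in the final tree and ends at $y$ or in $Z_j$. Otherwise follow it from $x$ up to the first edge that is deleted afterwards. This initial part lies in the final tree and ends in $Z_j$.

So $x$ is within $H$-distance $45\lambda_j$ of $y$ or of $Z_j$. Applying the same argument to $y$ proves the second property.

**Weight.** Let $q_j$ be the number of shortcuts at level $j$, and let $\delta_j$ be the weight removed from $S$ by trimming at that level. The total decrease of $c(S)$ is at most $T$. By Lemma 3.1,

$$\sum_j(\delta_j+7\lambda_jq_j)\le T, \tag{4}$$

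and the added edges weigh at most $T$. The original and added edges together thus weigh at most $2T$. In particular, $c(H)\le2T$.

**Stations.** Let $m_j$ be the number of edges of length at least $\lambda_j$ in $S$ at the start of level $j$. For any edge $e$, the values $\lambda_j\le c(e)$ sum to at most $\frac{45}{44}c(e)$. Hence

$$\sum_j\lambda_jm_j=O(T). \tag{5}$$

Consider a leaf of the trimmed skeleton other than the root. Either its parent edge has length at least $\lambda_j$, or trimming removed weight at least $\lambda_j$ below it. The parts removed below different leaves are disjoint. So at most $1+m_j+\delta_j/\lambda_j$ vertices have degree at most 1, and fewer than that have degree at least 3.

Each shortcut marks at most three vertices and deletes one edge from $H$. Therefore

$$|Z_j|\ \le\ 2\Big(1+m_j+\frac{\delta_j}{\lambda_j}\Big)+3q_j+2\sum_{i\ge j}q_i.$$

Multiply by $\lambda_j$ and sum over $j$. The diameter is at most $T$, so $\lambda_J\le45T$ and $\sum_j\lambda_j=O(T)$. Also

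$$\sum_j\lambda_j\sum_{i\ge j}q_i\ \le\ \frac{45}{44}\sum_i\lambda_iq_i.$$

Together with (4) and (5), this gives $\sum_j\lambda_j|Z_j|=O(T)$. All steps take polynomial time. □

## 4. A non-preemptive algorithm

Without drops, the vehicle cannot sort pegs at stations. The loss against the preemptive optimum then becomes polynomial in $d$.

### 4.1. A lower bound

Charikar and Raghavachari [8] proved a square-root gap for Dial-a-Ride. The following standard instance shows it with one kind per destination.

**Lemma 4.1:** *For each $d\ge2$ there is an instance with $d$ kinds and $C_k\ge(\sqrt d/8)\,C'_k$.*

**Proof:** Take $d$ points at mutual distance 1, and let $k=d$. For each ordered pair $a\ne b$, put a peg of kind $b$ at $a$ and a slot of kind $b$ at $b$. Bringing all pegs to one point and then distributing them costs at most $4(d-1)$.

Consider a non-preemptive tour with $\ell$ unit moves. A peg is determined by the first and last moves of its ride. Hence at most $\ell\sqrt d$ pegs ride for at most $\sqrt d$ moves. By the capacity bound, at most $d\ell/\sqrt d$ pegs ride for longer. Thus $d(d-1)\le2\ell\sqrt d$, and the lemma follows. □

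### 4.2. An upper bound

For one kind, [7] controls the load through the *excess*, the number of pegs met so far minus the number of slots. With several kinds the excess is a vector. We control it with the following form of the Steinitz lemma.

**Lemma 4.2 (Grinberg and Sevast'yanov [14]):** *Fix any norm on $\mathbb R^D$. Vectors of norm at most $q$ that sum to zero can be ordered so that every partial sum has norm at most $Dq$. For rational vectors, the order can be found in polynomial time.*

**Theorem 4.3:** *A deterministic polynomial-time algorithm finds a non-preemptive tour of length $O(\sqrt d\,\log 2n)\,(T+A/k)$. In particular, $C_k=O(\sqrt d\,\log 2n)\,C'_k$.*

**Proof:** We construct closed trips that start and end empty, and insert them into one walk around a minimum spanning tree.

Put $D=\lceil\sqrt d\,\rceil$. If $k\le D$, serve each pair by its own trip, at total cost $2A\le2DA/k$. Assume now that $k>D$, and let

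$$q=\lfloor k/(D+1)\rfloor\ \ge\ k/(2D+2).$$

Divide the kinds into at most $D$ *families* of at most $D$ kinds each.

Pairs of length at most $T/n$ are served singly, at total cost at most $2T$. No pair is longer than $T$. The other pairs therefore fall into $O(\log 2n)$ classes, each with lengths in an interval $(\lambda/2,\lambda]$, where $\lambda\le2T$. Fix a class, and let $A_\lambda$ be the total length of its pairs.

*Clusters.* Take a Hamiltonian path of $V$ of length at most $2T$. Partition its vertices into $N\le\min\{2n,\,4T/\lambda\}$ consecutive segments, each of length at most $\lambda$. Call two segments adjacent if they contain points at distance at most $\lambda$.

Apply Lemma 2.5 with $g=2$ and $s=\lfloor\log_2N\rfloor+1$. There are no hub trees, since $N/2^s<1$. We can therefore assign each pair of the class to a cluster tree containing the segments of both its ends.

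The points of a cluster with $m$ segments have diameter at most $(4s+1)\lambda$. They are connected by a graph of weight at most $2m\lambda$, so they have a tour of length at most $4m\lambda$.

*Ordering a cluster.* Fix a cluster and a family, with $\nu\ge1$ assigned pairs. List their $2\nu$ pegs and slots along the cluster's tour. Cut the list into $\lceil2\nu/q\rceil$ consecutive *pieces* of at most $q$ entries.

The excess of a piece is a vector in $\mathbb Z^D$ of $\ell_1$-norm at most $q$, and these vectors sum to zero. Reorder the pieces by Lemma 4.2. Every prefix of the resulting list has excess of norm at most $(D+1)q\le k$. The path through this list has length at most

$$4m\lambda+\frac{2\nu}{q}(4s+1)\lambda. \tag{6}$$

*Serving the list.* For each kind, match its $t$-th peg in the list to its $t$-th slot. The number of new pairs crossing any gap in the list equals the $\ell_1$-norm of the excess there, which is at most $k$.

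Traverse the list forward, serving the new pairs whose peg comes first. Then traverse it backward, serving the others. This is a feasible non-preemptive closed trip, of length at most twice (6).

*Total length.* The cluster sizes sum to at most $2N\le8T/\lambda$, and each cluster is used by at most $D$ families. The quantities $\nu\lambda$ sum to at most $2A_\lambda$. The class thus costs

$$O(DT+DsA_\lambda/k).$$

Summing over the $O(\log 2n)$ classes, with $s=O(\log 2n)$, proves the first claim. The second follows from (1). □

## References

[1] S. Anily and J. Bramel, "Approximation algorithms for the capacitated traveling salesman problem with pickups and deliveries," *Naval Research Logistics*, 46, (1999).

[2] S. Anily and R. Hassin, "The swapping problem," *Networks*, 22, (1992).

[3] B. Awerbuch, "Complexity of network synchronization," *J. ACM*, 32, (1985).

[4] G. Borradaile, H. Le and C. Wulff-Nilsen, "Minor-free graphs have light spanners," *Proc. FOCS*, (2017).

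[5] P. Chalasani, R. Motwani and A. Rao, "Algorithms for robot grasp and delivery," *2nd International Workshop on Algorithmic Foundations of Robotics*, (1996).

[6] H.-C. Chang, J. Conroy, H. Le, S. Solomon and C. Than, "Light tree covers, routing, and path-reporting oracles via spanning tree covers in doubling graphs," arXiv:2503.22669, (2025).

[7] M. Charikar, S. Khuller and B. Raghavachari, "Algorithms for capacitated vehicle routing," manuscript, (1997); *SIAM J. Comput.*, 31, (2001).

[8] M. Charikar and B. Raghavachari, "The finite capacity dial-a-ride problem," *Proc. FOCS*, (1998).

[9] S. Chechik and C. Wulff-Nilsen, "Near-optimal light spanners," *ACM Trans. Algorithms*, 14, (2018).

[10] P. Erdős and H. Sachs, "Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl," *Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg, Math.-Natur. Reihe*, 12, (1963).

[11] J. Fakcharoenphol, S. Rao and K. Talwar, "A tight bound on approximating arbitrary metrics by tree metrics," *J. Comput. Syst. Sci.*, 69, (2004).

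[12] I. L. Gørtz, "Hardness of preemptive finite capacity dial-a-ride," *Proc. APPROX*, (2006).

[13] I. L. Gørtz, V. Nagarajan and R. Ravi, "Minimum makespan multi-vehicle dial-a-ride," arXiv:1102.5450, (2011).

[14] V. S. Grinberg and S. V. Sevast'yanov, "Value of the Steinitz constant," *Functional Analysis and Its Applications*, 14, (1980).

[15] A. Gupta, M. Hajiaghayi, V. Nagarajan and R. Ravi, "Dial a ride from $k$-forest," *ACM Trans. Algorithms*, 6, (2010).

[16] J. He and G. Zhang, "A better approximation algorithm for $k$-delivery traveling salesman problem," arXiv:2611.40818, (2026).

[17] H. Hernández-Pérez and J.-J. Salazar-González, "The multi-commodity pickup-and-delivery traveling salesman problem," *Networks*, 63, (2014).

[18] H. Le and S. Solomon, "A unified framework for light spanners," *Proc. STOC*, (2023).

[19] J. Zhao and M. Xiao, "Improved approximations for dial-a-ride problems," arXiv:2601.21652, (2026).

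[20] J. Zhao and M. Xiao, "Approximation and inapproximability of non-preemptive dial-a-ride," arXiv:2610.30021, (2026).
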